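# Sharp recovery conditions and error bounds for least sum-of-minimums estimation of switched systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least sum-of-minimums (LSM) estimator identifies a switched system by charging each sample to the subsystem that predicts it best. Bako bounded its error under a condition on a concentration ratio and a comparability condition on the estimate. We show that, for regressors in general position, the first condition admits no outlier. For the LSM estimator and its trimmed versions, we replace both conditions by one that is necessary and sufficient. The resulting error bound is optimal, among all estimators, within a factor of two for small noise. With $s$ modes of dimension $n$, generic noise-free data can identify the system from $s(n+1)-1$ samples, and no smaller dataset can. Earlier excitation conditions were quadratic in $s$. For random, possibly dependent regressors we give explicit bounds that allow almost half as many outliers as the least active mode has samples.

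## I. Introduction

A switched system produces each output sample through one of finitely many subsystems, or modes. When the active mode is not recorded, identification must sort the samples and fit the parameters at the same time. This paper asks what the missing information costs in samples, in tolerated outliers and in sensitivity to noise.

Several conditions are known under which noise-free data determine $s$ modes of dimension $n$. Hennig [7] gave conditions in terms of hyperplane coverings. The algebraic condition of Vidal [17] takes $\binom{n+s}{n}-1$ samples, and that of Bako [1] takes $ns^2$. Mu, Chen, Cheng and Bai [11] lowered this to $((n-1)s^2+(n+1)s)/2$ and expected their condition to be rather tight. Zheng and Ye [19] treat switching with a minimum dwell time.

For noisy data, the closest work is Bako's analysis [2] of the LSM estimator with absolute deviation loss, recalled in Section II. In the setting of mixed linear regression with independent regressors, Chen, Yi and Caramanis [4] handle two modes under arbitrary noise. Shen and Sanghavi [14] obtain nearly linear sample sizes for Gaussian regressors without dense noise, when the outliers are a small constant fraction of the smallest mode. Those two papers provide algorithms. Like [2], we study a global minimizer and make no computational claim.

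Our goal is to turn the recovery theorem and the error bound of [2] into sharp statements. The results are as follows.

- For regressors in general position, the theorems of [2] apply only with zero outliers (Proposition 1).
- If the $r$ largest residuals are trimmed, an integer $\mu$ attached to the data settles the problem. Exact recovery under $r$ outliers and a linear error bound both hold if and only if $2r<\mu$. No comparability is assumed, and the constant is optimal within a factor of two for small noise (Theorems 1 and 2). The case $r=0$ is the LSM estimator itself.
- We compute $\mu$ exactly for generic data, including switched ARX trajectories with any switching signal. For $n=s=10$, the required number of samples falls from $1000$ in [1], [2] and $505$ in [11] to the minimum possible, $109$. For $r\ge1$ outliers, $n+2r$ samples per mode are necessary and sufficient, just as when the switching signal is known.
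- For random regressors, order $n\log s$ samples per mode give explicit bounds up to a noise level proportional to the sample size (Theorem 3).

Several of the tools are borrowed. Trimming goes back to Rousseeuw [13] and was used for clusterwise regression in [6]. The fragility of untrimmed clustering criteria is known from [5]. The integer $\mu$ plays the role of the minimum distance of a code. The idea that one extra generic sample validates a model appears in subspace clustering [12], and the count behind Theorem 1(c) is that of parallel drawings in rigidity theory [18]. Lemma 1 is an instance of the sharpness of polyhedral minima [3]. Theorem 3 uses the small-ball method [10], [15]. For one mode, bounds in terms of the trimmed noise appear in [8]. General background is in [9].

**Outline.** Section II defines the problem and the estimators. Section III treats exact recovery, and Section IV treats dense noise. Section V concludes. The longer proofs are in the Appendix.

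**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|w\|_0$ for the number of nonzero entries of $w$. The number $\|w\|_{1,r}$ is the $\ell_1$ norm of $w$ after deletion of its $r$ entries of largest magnitude, and is zero if none remain. It is monotone in each $|w_t|$ and satisfies $\|w+w'\|_{1,r+r'}\le\|w\|_{1,r}+\|w'\|_{1,r'}$. The matrix $X_I$ consists of the columns of $X$ indexed by $I$. "Almost every" refers to Lebesgue measure.

## II. The identification problem

### A. The data-generating system

We observe pairs $(x_t,y_t)\in\mathbb R^n\times\mathbb R$, $t=1,\dots,N$, with
$$y_t=x_t^\top a^\circ_{\sigma(t)}+v_t. \tag{1}$$
The switching signal $\sigma(t)\in\{1,\dots,s\}$, the noise $v$ and the matrix $A^\circ=[a_1^\circ\ \cdots\ a_s^\circ]$ are unknown. Throughout, $n\ge2$ and $s\ge2$ are known, and
$$\Delta=\min_{i\ne j}\|a_i^\circ-a_j^\circ\|>0.$$
The regressors may be static, or of the ARX form
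$$x_t=[y_{t-1}\ \cdots\ y_{t-n_a}\ \ u_t^\top\ \cdots\ u_{t-n_b}^\top]^\top. \tag{2}$$
Put $X=[x_1\ \cdots\ x_N]$, $I_i=\sigma^{-1}(i)$ and $N_i=|I_i|$, and number the modes so that $N_1\le\dots\le N_s$. Our lower bounds compare systems on the same matrix $X$.

### B. The LSM estimator and its trimmed versions

For $A=[a_1\ \cdots\ a_s]$, let $\sigma_A(t)$ be an index $j$ minimizing $|y_t-x_t^\top a_j|$, and let $\phi_t(A)=y_t-x_t^\top a_{\sigma_A(t)}$. Define
$$\delta_r(A)=\|\phi(A)\|_{1,r},\qquad \Psi_r=\operatorname*{arg\,min}_{A\in\mathbb R^{n\times s}}\delta_r(A). \tag{3}$$
The set $\Psi_r$ is nonempty because $\delta_r$ is the minimum of finitely many least absolute deviation costs. The LSM estimator is $\Psi_0$, and its cost is $\mathcal J=\delta_0$. Errors are measured up to a permutation $\pi$ of the modes:
$$d(A,A')=\min_\pi\sum_{i=1}^s\|a_{\pi(i)}-a_i'\|.$$

Let $\nu=\nu_n(X)$ be the least integer such that any $\nu$ regressors span $\mathbb R^n$. The concentration ratio $\xi_r$ of [2] is the supremum of
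$$\frac{\|\phi_T(A)-\phi_T(A')\|_1}{\|\phi(A)-\phi(A')\|_1}$$
over index sets with $|T|\le r$ and pairs with $\phi(A)\neq\phi(A')$. Theorem 2 and Corollary 1 of [2] give, for $\hat A\in\Psi_0$,
$$d(\hat A,A^\circ)\le\frac{2\delta_r(A^\circ)}{\gamma_\nu(1-2\xi_r)},\qquad \gamma_\ell=\min_{|I|=\ell,\ \|\eta\|=1}\|X_I^\top\eta\|_1. \tag{4}$$
This requires $\xi_r<1/2$. It also requires *comparability*: the classes of $\sigma_{\hat A}$ and $\sigma_{A^\circ}$ can be matched so that matched classes share at least $\nu$ samples.

Our deterministic results apply to every pair $(\sigma,v)$ satisfying (1). The choice $\sigma=\sigma_{A^\circ}$ gives $\|v\|_{1,r}=\delta_r(A^\circ)$, the noise measure in (4).

## III. Basic properties of the estimators

### A. The reach of the concentration ratio

We first explain why a different informativity measure is needed.

**Proposition 1.**

(a) *If some regressor $x_{t_0}\ne0$ has no other regressor in its span, then $\xi_r=1$ for all $r\ge1$. This holds in particular when $\nu_n(X)=n$.*

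(b) *If $x_N\ne0$ and $|y_N|\to\infty$ with all other data fixed, then $\inf_{\hat A\in\Psi_0}d(\hat A,A^\circ)\to\infty$.*

*Proof.* (a) Choose $w\perp x_{t_0}$ with $x_t^\top w\ne0$ for all $t\ne t_0$. Choose $b,b'$ with $x_{t_0}^\top b=y_{t_0}\ne x_{t_0}^\top b'$. Let $A'=[b'\ \cdots\ b']$, and obtain $A$ by replacing its last column with $b+\lambda w$. For large $\lambda$, this column is best at $t_0$ and nowhere else. Thus $\phi(A)-\phi(A')$ has exactly one nonzero entry.

(b) A matrix with one zero column and one column interpolating $(x_N,y_N)$ has cost at most $C=\sum_{t<N}|y_t|$. Every minimizer therefore has a column with $|y_N-x_N^\top\hat a_j|\le C$. The norm of this column tends to infinity. ∎

The theorems of [2] are thus correct, but for generic data their hypothesis holds only at $r=0$. By (b), no analysis can make $\Psi_0$ tolerate outliers of arbitrary size. One must either trim or limit their size, and we treat both options.

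### B. An informativity measure and exact recovery

Say that a vector $b$ *fits* sample $t$ if $x_t^\top b=x_t^\top a^\circ_{\sigma(t)}$. Define the noise-free residuals and their trimmed sum by
$$e_t(A)=\min_j|x_t^\top(a_j-a^\circ_{\sigma(t)})|,\qquad F_m(A)=\|e(A)\|_{1,m}.$$
Since $e_t(A)\le|\phi_t(A)|+|v_t|$ and $|\phi_t(A^\circ)|\le|v_t|$, we have
$$F_{2r}(A)\le\delta_r(A)+\|v\|_{1,r},\qquad \delta_r(\hat A)\le\|v\|_{1,r}\quad(\hat A\in\Psi_r). \tag{5}$$

Let $I_i^*\subset I_i$ consist of the samples fitted by no $a_j^\circ$ with $j\ne i$. If $A$ is obtained from $A^\circ$ by adding $\eta$ to column $i$, then
$$d(A,A^\circ)=\|\eta\|,\qquad e_t(A)\le|x_t^\top\eta|\ \ (t\in I_i^*),\qquad e_t(A)=0\ \ (t\notin I_i^*). \tag{6}$$
Here $d(A,A^\circ)\ge\|\eta\|$ holds because the sums of the columns of the two matrices differ by $\eta$.

**Definition 1.** The *identifiability margin* of the data is
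$$\mu=\min\{\|e(A)\|_0:\ d(A,A^\circ)>0\}.$$

**Definition 2.** The data are *transversal* if:

- (G1) any $n$ regressors are linearly independent;
- (G2) $I_i^*=I_i$ for all $i$;
- (G3) no vector fits $n+1$ samples unless they all come from one mode.

Conditions of the type (G1) and (G2) are also used in [11]. Adding (G3) excludes only a null set, even for dynamic systems.

**Proposition 2.** *The data are transversal, for all switching signals at once, in each of the following cases:*

(a) *for every $A^\circ$ with distinct columns and almost every $X$;*

(b) *for every $X$ satisfying (G1) and almost every $A^\circ$;*

(c) *for the system (1)–(2), with almost every $A^\circ$, any fixed noise sequence, and almost every input and initial condition.*

*Proof.* See Appendix A. ∎

We now determine the margin. Set
$$\mu^*=\begin{cases}\max\{0,\,N_1-n+1\}&\text{if }N_2>n,\\ 0&\text{otherwise.}\end{cases}$$

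**Theorem 1.**

(a) *If $2r<\mu$ and $\|v\|_0\le r$, then $d(\hat A,A^\circ)=0$ for every $\hat A\in\Psi_r$. If $2r\ge\mu$, some output sequence is explained, up to $r$ outliers, both by $A^\circ$ and by a matrix $A$ with $d(A,A^\circ)>0$.*

(b) *Every dataset has $\mu\le\mu^*$. Transversal data have $\mu=\mu^*$.*

(c) *For almost every $X$, the equality $\mu=\mu^*$ holds simultaneously for all $(A^\circ,\sigma)$ satisfying (G2) and $N_2\ge2n$. If $s\ge n\ge3$, the number $2n$ cannot be replaced by $2n-2$.*

*Proof.* (a) If $\|v\|_0\le r$, then (5) gives $\|e(\hat A)\|_0\le2r<\mu$, so $d(\hat A,A^\circ)=0$.

If $2r\ge\mu$, take $A$ attaining $\mu$ and split the support of $e(A)$ into sets $S_1,S_2$ of size at most $r$. Put $y_t=x_t^\top a_1$ on $S_1$ and $y_t=x_t^\top a^\circ_{\sigma(t)}$ elsewhere. Then $A^\circ$ explains all samples outside $S_1$, and $A$ explains all samples outside $S_2$.

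(b) Apply (6) with $i=1$ and a vector $\eta\ne0$ orthogonal to $\min\{N_1,n-1\}$ regressors of mode 1. This gives $\mu\le\max\{0,N_1-n+1\}$.

For the upper bound it remains to show that $\mu=0$ when $N_1=N_2=n$. If $X_{I_1^*}$ or $X_{I_2^*}$ has rank below $n$, this follows from (6). Otherwise $I_i^*=I_i$ for $i=1,2$, and both sets index bases. By symmetric basis exchange, we can swap one index of $I_1$ with one of $I_2$ so that both new sets index bases. Let $b_1,b_2$ fit the two new sets. Each fits a sample of $I_1^*$ and a sample of $I_2^*$, so neither is a column of $A^\circ$. Replacing $a_1^\circ,a_2^\circ$ by $b_1,b_2$ gives $e(A)=0$ and $d(A,A^\circ)>0$.

Now let the data be transversal and $\mu^*>0$. Take $A$ with $d(A,A^\circ)>0$. Let $K$ be the set of modes whose true vector is not a column of $A$, and let $k=|K|\ge1$. Call a column of $A$ *false* if it is not a true vector. There are at most $k$ false columns, and by (G2) only they can fit samples of modes in $K$.

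By (G1), a false column fits at most $n-1$ samples of any one mode. By (G3), it then fits at most $n$ samples in all. If $k=1$, this gives $\|e(A)\|_0\ge N_1-n+1$. If $k\ge2$, it gives
$$\|e(A)\|_0\ge\sum_{i\in K}(N_i-n)\ge(N_1-n)+(N_2-n)\ge N_1-n+1.$$

(c) See Appendix B. ∎

For transversal noise-free data, the LSM estimator therefore succeeds exactly when $N_1\ge n$ and $N_2\ge n+1$. This takes $s(n+1)-1$ samples, and no smaller dataset determines the system. For $r\ge1$, the condition $2r<\mu$ becomes $N_1\ge n+2r$, which is necessary even if $\sigma$ is known.

Part (c) shows that linear growth in $s$ does not depend on the parameters being generic. Under (G2), a single generic design with $N_1=n$ and $N_2=\dots=N_s=2n$ identifies every system.

## IV. Error bounds in the presence of noise

### A. A key step: growth of the noise-free cost

The following property takes the place of comparability. It depends on $(X,A^\circ,\sigma)$ and does not involve the estimate.

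**Definition 3.** A pair of positive numbers $(D,\tau)$ is *$m$-admissible* if
$$F_m(A)\ge\min\{D\,d(A,A^\circ),\ \tau\}\qquad\text{for all }A\in\mathbb R^{n\times s}. \tag{7}$$

The best slope $D$ turns out to be determined by the modes taken separately. Let
$$\kappa_m=\min_{1\le i\le s}\ \min_{\|\eta\|=1}\|X_{I_i^*}^\top\eta\|_{1,m}.$$

**Lemma 1.** *An $m$-admissible pair exists if and only if $m<\mu$. In that case $\kappa_m>0$, and $\kappa_m$ is the largest $D$ that occurs in such a pair.*

*Proof.* If $m\ge\mu$, a matrix attaining $\mu$ violates (7). Assume $m<\mu$, and let $(i,\eta)$ attain $\kappa_m$. Adding $\lambda\eta$ to column $i$ of $A^\circ$, with $\lambda>0$, gives by (6)
$$0<F_m(A)\le\lambda\kappa_m,\qquad d(A,A^\circ)=\lambda.$$
Hence $\kappa_m>0$. Letting $\lambda\to0$ shows that every admissible pair has $D\le\kappa_m$.

For the converse, note that $F_m$ is the minimum of the finitely many functions
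$$f_{S,\rho}(A)=\sum_{t\in S}|x_t^\top(a_{\rho(t)}-a^\circ_{\sigma(t)})|,\qquad |S|=N-m,\quad\rho:S\to\{1,\dots,s\}.$$
Each is the $\ell_1$ distance from a fixed vector to a linear image of $A$, so it attains its minimum. Let $\tau$ be the smallest positive value among these minima, or $1$ if there is none.

Suppose $F_m(A)=f_{S,\rho}(A)<\tau$. Then $f_{S,\rho}$ vanishes at some matrix. Since $m<\mu$, that matrix is a column permutation of $A^\circ$. Say that it has $a_i^\circ$ in position $\pi(i)$. A sample $t\in S\cap I_i^*$ is fitted by no other true vector, so $\rho(t)=\pi(i)$. Since $S$ omits at most $m$ elements of $I_i^*$,
$$F_m(A)\ge\sum_i\|X_{S\cap I_i^*}^\top(a_{\pi(i)}-a_i^\circ)\|_1\ge\kappa_m\,d(A,A^\circ).\qquad∎$$

### B. The estimation error bound

**Theorem 2.** *Assume $2r<\mu$.*

(a) *There is $\tau>0$, depending only on $(X,A^\circ,\sigma,r)$, such that $\|v\|_{1,r}<\tau/2$ implies*
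$$d(\hat A,A^\circ)\le\frac{2\|v\|_{1,r}}{\kappa_{2r}}\qquad\text{for all }\hat A\in\Psi_r. \tag{8}$$
*More generally, if $(D,\tau)$ is $2r$-admissible, then every $A$ with $\delta_r(A)+\|v\|_{1,r}<\tau$ satisfies*
$$d(A,A^\circ)\le\frac{\delta_r(A)+\|v\|_{1,r}}{D}. \tag{9}$$

(b) *For $0<\varepsilon<\kappa_{2r}\Delta/2$, there are triples $(A^\circ,\sigma,v)$ and $(A',\sigma',v')$ that produce the same outputs on $X$, with*
$$\|v\|_{1,r}\le\varepsilon,\qquad\|v'\|_{1,r}\le\varepsilon,\qquad d(A',A^\circ)=2\varepsilon/\kappa_{2r}.$$
*Every estimator therefore has error at least $\varepsilon/\kappa_{2r}$ on one of them. Under (G2), one can take $\sigma'=\sigma$.*

*Proof.* (a) By (5), $F_{2r}(A)\le\delta_r(A)+\|v\|_{1,r}<\tau$, so (7) gives (9). For (8), take $D=\kappa_{2r}$ from Lemma 1 and use the second inequality in (5).

(b) Let $(i,\eta)$ attain $\kappa_{2r}$, and rescale $\eta$ to have norm $2\varepsilon/\kappa_{2r}$. Obtain $A'$ by adding $\eta$ to column $i$ of $A^\circ$. Obtain $\sigma'$ by moving each sample of $I_i\setminus I_i^*$ to another mode that fits it.

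The noise-free outputs then change by $w$, where $w_t=x_t^\top\eta$ on $I_i^*$ and $w_t=0$ elsewhere. Thus $\|w\|_{1,2r}=2\varepsilon$. Split the indices of the $2r$ largest $|w_t|$ into sets $S_1,S_2$ of size $r$. Put $v=w$ on $S_1$, $v=0$ on $S_2$, and $v=w/2$ elsewhere, and let $v'=v-w$.

The two triples have the same outputs. Deleting $S_1$ from $v$, or $S_2$ from $v'$, leaves $\ell_1$ norm $\varepsilon$. The distance follows from (6), and the claim about estimators from the triangle inequality. ∎

By Theorem 1(a), the hypothesis $2r<\mu$ cannot be weakened. By part (b), under (G2), even an estimator that is given $\sigma$ cannot improve the constant in (8) by more than a factor of two.

**Remark 1 (comparison with (4)).** For regressors in general position, only $r=0$ is relevant. Under (G2), splitting each $I_i$ into blocks of size $\nu$ gives
$$\kappa_0\ge\lfloor N_1/\nu\rfloor\,\gamma_\nu.$$
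So for the same estimator, (8) improves (4) by at least the factor $\lfloor N_1/\nu\rfloor$.

Inequality (9) also contains the a priori guarantee obtained from [2, Lemma 7] at $r=0$. Suppose $N_1\ge s\ell$ with $\ell\ge\nu$. For each mode $i$, some column $a_{j(i)}$ attains $e_t(A)$ on at least $\ell$ samples of $I_i$. Hence $F_0(A)\ge\gamma_\ell\sum_i\|a_{j(i)}-a_i^\circ\|$. If $F_0(A)<\gamma_\ell\Delta$, the map $i\mapsto j(i)$ is injective. Thus $(\gamma_\ell,\gamma_\ell\Delta)$ is $0$-admissible.

The untrimmed estimator can still reject outliers exactly if their total size is limited. Put
$$\beta_r=\max_{|O|\le r,\ \|\eta\|=1}\|X_O^\top\eta\|_1.$$

**Corollary 1.** *Let $(D,\tau)$ be $r$-admissible with $\beta_r<D$. If $\mathcal J(A)+\|v\|_1<\tau$, then*
$$d(A,A^\circ)\le\frac{\mathcal J(A)-\mathcal J(A^\circ)+2\|v\|_{1,r}}{D-\beta_r}.$$
*In particular, $\Psi_0$ recovers $A^\circ$ up to permutation if $\|v\|_0\le r$ and $\|v\|_1<\tau/2$.*

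*Proof.* By (5), $F_r(A)\le F_0(A)<\tau$, so $F_r(A)\ge D\,d(A,A^\circ)$. Order the columns so that $d(A,A^\circ)=\sum_j\|a_j-a_j^\circ\|$. Let $O$ index the $r$ largest $|v_t|$.

The difference $|\phi_t(A)|-|\phi_t(A^\circ)|$ is at least $e_t(A)-2|v_t|$. It is also at least $-\sum_j|x_t^\top(a_j-a_j^\circ)|$. Summing the first bound outside $O$ and the second on $O$ gives
$$\mathcal J(A)-\mathcal J(A^\circ)\ge F_r(A)-2\|v\|_{1,r}-\beta_r\,d(A,A^\circ).$$
This proves the inequality. For the last claim, use $\mathcal J(\hat A)\le\mathcal J(A^\circ)\le\|v\|_1$. ∎

### C. On the admissible noise level

The threshold $\tau$ from Lemma 1 may be small. We next give conditions under which both $D$ and $\tau$ grow linearly with the sample size. Let $M=N_1$, let $J_i$ consist of the first $M$ elements of $I_i$, and put $J=\bigcup_iJ_i$.

**Lemma 2.** *Let $\theta,q,\beta>0$ and $M>m+6q$. Assume the following for all $i$ and all $\eta,b\in\mathbb R^n$.*

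- (C1) *At most $q$ indices $t\in J_i$ have $|x_t^\top\eta|<\theta\|\eta\|$.*
- (C2) *At most $q$ indices $t\in J$ have $|x_t^\top(b-a^\circ_{\sigma(t)})|<(\theta/s)\|b-a^\circ_{\sigma(t)}\|$.*
- (C3) *At most $q$ indices $t\in J_i$ have $\min_{j\ne i}|x_t^\top(a_i^\circ-a_j^\circ)|<\theta\Delta/s$.*
- (C4) $\|X_{J_i}^\top\eta\|_1\le\beta\|\eta\|$.

*Then $D=\theta q$ and $\tau=\theta^2q^2\Delta/(2s\beta)$ form an $m$-admissible pair.*

*Proof.* Put $h=\theta\Delta/(2s)$ and suppose $F:=F_m(A)<\tau=\theta q^2h/\beta$. Conditions (C1) and (C4) give $\beta\ge\theta(M-q)\ge\theta q$, so $F<qh$.

Let $S$ index the $N-m$ smallest $e_t(A)$, and let $G=\{t\in J\cap S:e_t(A)<h\}$. Then $|J\setminus G|\le m+q$. Assign each $t\in G$ to one column attaining $e_t(A)$.

By (C2), a column receives at most $q$ samples from modes whose true vector is at distance at least $\Delta/2$ from it. Its remaining samples come from a single mode, by the definition of $\Delta$.

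Call a column *heavy* if it receives at least $3q$ samples. A heavy column $a_j$ receives at least $2q$ samples from one mode $i(j)$. Put $\eta_j=a_j-a^\circ_{i(j)}$. By (C1), at least $q$ of these samples have $e_t(A)\ge\theta\|\eta_j\|$. Therefore
$$\theta q\sum_{j\text{ heavy}}\|\eta_j\|\le F. \tag{10}$$

Let $K$ be the set of modes not of the form $i(j)$, and suppose $k=|K|\ge1$. At most $k$ columns are not heavy, and together they receive at most $3qk$ samples.

Fix $i\in K$. If $t\in J_i$ is assigned to a heavy column $a_j$ and is not exceptional in (C3), then $|x_t^\top\eta_j|\ge2h-e_t(A)>h$. By (C4) and (10), the number of such $t$ is at most $\beta F/(\theta qh)<q$. So the heavy columns receive at most $2q$ samples of $J_i$ in total.

Counting the elements of $\bigcup_{i\in K}J_i$ now gives
$$kM\le(m+q)+3qk+2qk\le k(m+6q),$$
a contradiction. Thus $K$ is empty. All columns are then heavy and $j\mapsto i(j)$ is a bijection, so (10) gives $F\ge\theta q\,d(A,A^\circ)$. ∎

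We verify these conditions for random regressors, with $A^\circ$ and $\sigma$ deterministic but arbitrary. Assume that $(x_t)$ is adapted to a filtration $(\mathcal F_t)_{t\in\mathbb Z}$ and that, for some integer $p\ge1$ and some $L>0$,
$$\mathbb P\big(|x_t^\top\eta|\le z\mid\mathcal F_{t-p}\big)\le Lz\qquad\text{for all }t,\ \|\eta\|=1,\ z>0. \tag{11}$$
For $B\ge1/L$, let $\mathcal B$ be the event that (C4) holds with $\beta=BM$.

**Theorem 3.** *Assume (11). Let $\zeta\in(0,1]$ and $\alpha\in(0,1)$, and suppose*
$$M\ge\frac{32p}{\zeta}\left[(n+2)\log\frac{2^{15}LBs^2}{\zeta^2}+\log\frac1\alpha\right]. \tag{12}$$
*With probability at least $\mathbb P(\mathcal B)-\alpha$, the pair*
$$D=\frac{\zeta^2M}{2^{10}L},\qquad\tau=\frac{\zeta^4M\Delta}{2^{21}L^2Bs}$$
*is $m$-admissible for all $m\le(1-\zeta)M$. On this event, whenever $2r\le(1-\zeta)M$ and $\|v\|_{1,r}<\tau/2$,*
$$d(\hat A,A^\circ)\le\frac{2^{11}L}{\zeta^2}\,\frac{\|v\|_{1,r}}{M}\qquad\text{for all }\hat A\in\Psi_r. \tag{13}$$

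*Proof.* See Appendix C. ∎

The event in the theorem concerns only $X$, so the noise may depend on the regressors. For fixed mode proportions and a fixed, sufficiently small average noise magnitude, (13) stays bounded as $N$ grows. The right side of (4) grows at least linearly when $\delta_0(A^\circ)$ does, because $\gamma_n$ cannot increase as samples are added.

**Remark 2 (examples).** Independent standard Gaussian regressors satisfy (11) with $p=L=1$. For $B=3$ and $M\ge n$, one has $\mathbb P(\mathcal B)\ge1-2s\exp(-M/2)$ by [16, Corollary 5.35]. The same result gives $\beta_r\le3\sqrt{rN}$ with high probability. Corollary 1 then applies with $r$ up to a constant times $M^2/N$.

For (1)–(2), take a white Gaussian input started $p$ steps before the first sample, with deterministic noise and initial conditions. Suppose that, along every switching pattern, the affine map from the last $p$ inputs to $x_t$ is onto. Given the earlier inputs, $x_t$ is then Gaussian, with covariance in a finite set of positive definite matrices. So (11) holds with $L$ independent of $N$ and $\sigma$. If also $\sup_t\mathbb E\|x_t\|\le R$, Markov's inequality gives $\mathbb P(\mathcal B)\ge1-sR/B$.

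**Remark 3 (sharpness).** Consider standard Gaussian regressors.

*Outliers.* By Theorem 1, the fraction $1/2$ of $M$ cannot be exceeded.

*Error.* Let $2r=(1-\zeta)M$ with $\zeta\le1/2$, and fix a unit vector $\eta$. Each $|x_t^\top\eta|$ is at most $3\zeta$ with probability at least $1.7\zeta$. A Chernoff bound gives $\|X_{I_1}^\top\eta\|_{1,2r}\le3\zeta^2M$, except with probability exponentially small in $\zeta M$. The construction in Theorem 2(b), applied in the direction $\eta$, shows that (13) is optimal up to an absolute constant.

*Noise level.* A noise of $\ell_1$ norm $H=\sum_{t\in I_1}\min_{j\ne1}|x_t^\top(a_1^\circ-a_j^\circ)|$ moves all samples of mode 1 onto other modes. One column of the estimate is then arbitrary. Let $s\le n$, and let the $a_i^\circ$ be orthogonal with norm $\Delta/\sqrt2$. The nearest-neighbour distances of $s$ real numbers sum to at most twice their range. The expected range of $s$ standard Gaussians is at most $2\sqrt{2\log s}$. By symmetry, $\mathbb EH\le4M\Delta\sqrt{\log s}/s$. For fixed $\zeta$, the order $M\Delta/s$ of $\tau$ therefore cannot be improved in general by more than a factor $\sqrt{\log s}$.

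## V. Conclusion

We have characterized when the LSM estimator and its trimmed versions recover a switched system, and when their error is linear in the noise. For generic data, ignorance of the switching signal costs $s-1$ extra samples in the noise-free case. It costs no extra samples when outliers must be corrected, and at most a factor of two in the small-noise error. The numerical constants in Theorem 3 have not been optimized, and we do not know whether the factor $\log s$ in (12) is needed. Efficient computation of the estimators, and of $\mu$ for non-generic data, is not addressed here.

## Appendix

### A. Proof of Proposition 2

There are finitely many switching signals, so fix one. Transversality follows if none of the following quantities vanishes:

- $\det X_S$, for $|S|=n$;
- $x_t^\top(a^\circ_{\sigma(t)}-a_j^\circ)$, for $j\ne\sigma(t)$;
- the determinant $P_S$ of the matrix with columns $(x_t^\top,\ x_t^\top a^\circ_{\sigma(t)})^\top$, $t\in S$, where $|S|=n+1$ and $\sigma$ is not constant on $S$.

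It suffices to show that each is a nonzero polynomial in the free variables. In cases (a) and (b), only $P_S$ needs an argument. Expansion along the last row gives
$$P_S=\sum_{t\in S}c_t\,x_t^\top a^\circ_{\sigma(t)},\qquad c_t=\pm\det X_{S\setminus\{t\}},\qquad\sum_{t\in S}c_tx_t=0. \tag{14}$$

(a) Pick $t,t'\in S$ in different modes, and set $x_t=x_{t'}=a^\circ_{\sigma(t)}-a^\circ_{\sigma(t')}$. Complete this vector to a basis with the other $n-1$ regressors. Then $c_{t'}=-c_t\ne0$, the other coefficients vanish, and $P_S=c_t\|x_t\|^2\ne0$.

(b) Let $i$ be a mode occurring in $S$, and put $\eta=\sum_{t\in S\cap I_i}c_tx_t$. By (G1), all $c_t$ are nonzero and the regressors in this sum are independent. Hence $\eta\ne0$. Take $a_i^\circ=\eta$ and all other columns zero. Then $P_S=\|\eta\|^2\ne0$.

(c) Let $w$ collect the inputs and initial conditions. All the quantities are polynomials in $(A^\circ,w,v)$. First set $v=0$.

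Let $g_k=1/(k+n)$, and let component $l$ of $u_t$ be $g_{t-(l-1)(n_b+1)}$. Give all modes the same vector $a$, chosen so that $y_t$ equals the last component of $u_{t-n_b}$. With matching initial conditions, $x_t$ is a fixed permutation of $(g_t,\dots,g_{t-n+1})$. So $X$ is a Cauchy matrix and satisfies (G1).

Keep $w$ fixed and change only $a_i^\circ$, to $a+\lambda\eta$, with $i$ and $\eta$ as in (b). The regressors vary polynomially with $\lambda$, and (14) gives $P_S=\lambda\|\eta\|^2+O(\lambda^2)$. The same perturbation with $i=\sigma(t)$ and $\eta=x_t$ handles the second family. Thus every polynomial is nonzero at $v=0$. For almost every $A^\circ$, each remains a nonzero polynomial in $w$.

Finally, each polynomial is homogeneous in $(w,v)$. For fixed $v$, its top-degree part in $w$ is therefore its value at $v=0$, which is nonzero. ∎

### B. Proof of Theorem 1(c)

*Sufficiency.* We claim that almost every $X$ has the following property. For $2\le\ell\le2s$ and any distinct vectors $z_1,\dots,z_\ell$, fewer than $n(\ell-1)$ regressors are orthogonal to some difference $z_j-z_{j'}$ with $j\neq j'$.

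Fix a set $S$ of $n(\ell-1)$ indices, and a pair $j_t\ne j_t'$ for each $t\in S$. After translating and scaling, we may assume $z_\ell=0$ and $\sum_j\|z_j\|^2=1$. Such tuples of distinct vectors form a manifold of dimension $|S|-1$. Over each tuple, the constraints $x_t\perp z_{j_t}-z_{j'_t}$ leave a space of dimension $(n-1)|S|$ for $X_S$.

The resulting smooth vector bundle has dimension $n|S|-1$. Its projection to the $n|S|$-dimensional space of matrices $X_S$ is therefore a null set. A finite union over all choices proves the claim.

Now take $A$, $K$ and $k$ as in the proof of Theorem 1(b). Apply the claim to the $k$ missing true vectors and the distinct false columns, which are at most $2k$ vectors. By (G2), $A$ fits at most $n(2k-1)-1$ samples of the modes in $K$. Hence
$$\|e(A)\|_0\ge N_1+2n(k-1)-n(2k-1)+1=N_1-n+1.$$
Together with $\mu\le\mu^*$, this proves equality.

*Failure at $2n-2$.* Split $N=2s(n-1)$ regressors into $2s$ groups of size $n-1$, and let $w_l\ne0$ be orthogonal to group $l$. For almost every $X$, any $n$ of the $w_l$ are independent, and $x_t^\top w_l\ne0$ unless $t$ is in group $l$.

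For $c$ in the space $V=\{c:\sum_lc_lw_l=0\}$, the points $z_l=\sum_{j\le l}c_jw_j$ form a closed polygon with $2s$ sides. Use the even vertices as true vectors, and assign group $l$ to the even endpoint of side $l$. Each mode then has $2n-2$ samples, and the odd vertices fit all the samples.

Two even vertices divide the polygon into two arcs. One arc has at least $s\ge n$ sides, so the coefficients on the other can be prescribed freely within $V$. That other arc has at least two sides, so it contains a side $l$ with $x_t^\top w_l\ne0$, whatever $t$ is. Thus no form $x_t^\top(a_i^\circ-a_j^\circ)$ with $i\ne j$ vanishes identically on $V$.

For generic $c\in V$, the true vectors are therefore distinct and (G2) holds. Each odd vertex fits samples of two modes, so it is not a true vector. Hence $\mu=0$, whereas $\mu^*=n-1$. ∎

### C. Proof of Theorem 3

Set
$$q=\frac{\zeta M}{8},\qquad\theta=\frac{\zeta}{128L},\qquad\epsilon=\frac{\zeta^2}{2^{11}LBs^2}.$$
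Then $m+6q<M$, and Lemma 2 with $\beta=BM$ yields the stated $D$ and $\tau$. The bound (13) follows from (9) and (5). It remains to verify (C1)–(C3) on $\mathcal B$, outside an event of probability at most $\alpha$.

*Step 1: a tail bound.* Let $Z_t\in\{0,1\}$ be adapted, with $\mathbb P(Z_t=1\mid\mathcal F_{t-p})\le\omega_t$ for constants satisfying $\sum_t\omega_t\le q/8$. Condition successively within each residue class modulo $p$, using $\exp(Z_t)\le1+2Z_t$. Hölder's inequality over the $p$ classes then gives
$$\mathbb E\exp\Big(\frac1p\sum_tZ_t\Big)\le\exp\Big(\frac2p\sum_t\omega_t\Big).$$
By Markov's inequality,
$$\mathbb P\Big(\sum_tZ_t>q/2\Big)\le\exp\Big(-\frac q{4p}\Big). \tag{15}$$

*Step 2: nets.* Let $\mathcal W$ be an $\epsilon/4$-net of the unit sphere with $|\mathcal W|\le(9/\epsilon)^n$ [16, Lemma 5.2]. For $b$ not a true vector, put $\eta_j(b)=(b-a_j^\circ)/\|b-a_j^\circ\|$. We construct a set $\mathcal N$ of at most $7s^2|\mathcal W|/\epsilon$ such vectors with the following property: each such $b$ has some $b''\in\mathcal N$ with
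$$\max_j\|\eta_j(b)-\eta_j(b'')\|\le\epsilon.$$

Write $b=a_i^\circ+\lambda w$, where $a_i^\circ$ is a nearest true vector, $\lambda>0$ and $\|w\|=1$. Replace $w$ by a nearest $w'\in\mathcal W$ to obtain $b'$. For every $j$ we have $\|b-b'\|\le(\epsilon/4)\|b-a_j^\circ\|$. Hence $b'\ne a_j^\circ$ and $\|\eta_j(b)-\eta_j(b')\|\le\epsilon/2$.

The point $b'$ lies on one of $s|\mathcal W|$ half-lines. Along such a half-line, each $\eta_j$ either moves monotonically on a great-circle arc of length at most $\pi$, or is constant apart from at most one jump at $a_j^\circ$. So at most $2\pi/\epsilon$ cuts per index $j$ ensure that $\eta_j$ varies by at most $\epsilon/2$ on each piece. This produces at most $1+2\pi s/\epsilon\le7s/\epsilon$ pieces per half-line. Choosing one point in each piece gives $\mathcal N$.

*Step 3: a union bound.* Consider the following counts:

1. for each $i$ and $w'\in\mathcal W$, the number of $t\in J_i$ with $|x_t^\top w'|<2\theta$;
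2. for each $b''\in\mathcal N$, the number of $t\in J$ with $|x_t^\top\eta_{\sigma(t)}(b'')|<2\theta/s$;
3. for each $i$, the number of exceptional indices in (C3).

By (11), each count satisfies the hypothesis of Step 1, with $\sum_t\omega_t\le2\theta LM=q/8$. There are at most $(9/\epsilon)^{n+2}$ counts. By (12) and (15), all of them are at most $q/2$ with probability at least $1-\alpha$. In particular, (C3) holds.

*Step 4: passing to all vectors.* Work on $\mathcal B$ and on the event of Step 3. Let $b$ not be a true vector, and take $b''$ from Step 2. The number of $t\in J$ with
$$\big|x_t^\top\big(\eta_{\sigma(t)}(b)-\eta_{\sigma(t)}(b'')\big)\big|>\theta/s$$
is at most $s^2BM\epsilon/\theta=q/2$. Adding the second count proves (C2) for this $b$. The inequalities in (C2) are strict and so persist under small changes of $b$. Hence (C2) also holds at the true vectors.

Similarly, let $w'\in\mathcal W$ be nearest to a unit vector $\eta$. At most $BM\epsilon/\theta\le q/2$ indices $t\in J_i$ have $|x_t^\top(\eta-w')|>\theta$. Adding the first count proves (C1). ∎

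## References

[1] L. Bako. Identification of switched linear systems via sparse optimization. *Automatica*, 47:668–677, 2011.

[2] L. Bako. Analysis of the least sum-of-minimums estimator for switched systems. *IEEE Transactions on Automatic Control*, 66:3733–3740, 2021.

[3] J. V. Burke and M. C. Ferris. Weak sharp minima in mathematical programming. *SIAM Journal on Control and Optimization*, 31:1340–1359, 1993.

[4] Y. Chen, X. Yi, and C. Caramanis. A convex formulation for mixed regression with two components: Minimax optimal rates. arXiv:1312.7006, 2013.

[5] L. A. García-Escudero and A. Gordaliza. Robustness properties of $k$ means and trimmed $k$ means. *Journal of the American Statistical Association*, 94:956–969, 1999.

[6] L. A. García-Escudero, A. Gordaliza, A. Mayo-Iscar, and R. San Martín. Robust clusterwise linear regression through trimming. *Computational Statistics & Data Analysis*, 54:3057–3069, 2010.

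[7] C. Hennig. Identifiability of models for clusterwise linear regression. *Journal of Classification*, 17:273–296, 2000.

[8] S. Karmalkar and E. Price. Compressed sensing with adversarial sparse noise via L1 regression. arXiv:1809.08055, 2018.

[9] F. Lauer and G. Bloch. *Hybrid System Identification: Theory and Algorithms for Learning Switching Models*. Springer, 2019.

[10] S. Mendelson. Learning without concentration. *Journal of the ACM*, 62(3), 2015.

[11] B. Mu, T. Chen, C. Cheng, and E.-W. Bai. Identification of switched linear systems: Persistence of excitation and numerical algorithms. arXiv:2112.02802, 2021.

[12] D. Pimentel-Alarcón and R. Nowak. The information-theoretic requirements of subspace clustering with missing data. In *International Conference on Machine Learning*, 2016.

[13] P. J. Rousseeuw. Least median of squares regression. *Journal of the American Statistical Association*, 79:871–880, 1984.

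[14] Y. Shen and S. Sanghavi. Iterative least trimmed squares for mixed linear regression. arXiv:1902.03653, 2019.

[15] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht. Learning without mixing: Towards a sharp analysis of linear system identification. In *Conference on Learning Theory*, 2018.

[16] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012.

[17] R. Vidal. Recursive identification of switched ARX systems. *Automatica*, 44:2274–2287, 2008.

[18] W. Whiteley. Some matroids from discrete applied geometry. In *Matroid Theory*, Contemporary Mathematics 197, pages 171–311. American Mathematical Society, 1996.

[19] W. Zheng and H. Ye. A two-stage identification method for switched linear systems. arXiv:2407.02743, 2024.
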